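# Signs Suffice: Proving the DiffFit Recovery Theorem via Simple Row Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffFit adapts a diffusion model by training a few scaling factors. Its main theorem states that least squares recovers $D$ such factors from $\Omega(D^2\log D)$ samples, with relative error below $4\sqrt2\,\eta/\sqrt{V_{\min}}$ and failure probability $e^{-\Omega(D\log D)}$. This paper gives a short proof with the same rates and the same constant. An eigenvalue is at most an absolute row sum, and once its signs are fixed, a row sum is a sum of independent scalars. The proof needs no covering of the sphere, no smoothing and no quoted concentration inequality. We also show that the printed theorem is false without a nondegeneracy condition that its original proof uses tacitly. Our statement makes this condition explicit and covers every case in which the original argument is valid.

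## 1. Introduction

Parameter-efficient fine-tuning adapts a large generative model while leaving almost all of its weights frozen. DiffFit, due to Xie et al. [1], does this mainly through bias terms and added scaling factors. To explain why the factors can be learned, its authors reduce a one-layer, one-step model to least squares and prove a recovery guarantee [1, Theorem 2], the formal version of their Theorem 1.

The difficulty lies in bounding the smallest eigenvalue of a random Gram matrix. The original proof uses four quoted lemmas and four further ones, and covers the unit sphere at two scales. Shorter routes are known, but they still need a net, a smoothing argument or tools of matrix analysis. This suggests a question: *Does the guarantee need any of them?*

We show that it does not. It is enough to test a matrix against coordinate vectors on one side and sign vectors on the other. There are $D2^D$ tests, and each fails with probability $e^{-\Omega(m/D)}$, where $m$ is the number of samples. At $m=\Omega(D^2\log D)$, this gives exactly the required probability.

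The paper makes two contributions.

1. We prove the guarantee from first principles, with explicit constants. The eigenvalue step consists of one linear-algebra inequality, one Taylor expansion and a union bound (Lemma 2).
2. We identify the condition missing from the printed statement, give counterexamples without it, and prove a bound for every weight matrix that produces a nonsingular second-moment matrix.

## 2. Related Works

### 2.1 Smallest Eigenvalues of Random Gram Matrices

We know of no later proof written for the theorem of [1], but three families of general methods address its eigenvalue step.

1. **Nets.** The textbook proof [2, Theorem 5.39] bounds the size of a net by comparing volumes, applies Bernstein's inequality on the net, and passes to the sphere by an approximation lemma.
2. **Smoothing.** Oliveira [3] and Zhivotovskiy [4, Proposition 2] average over Gaussians or balls. They use the variational formula for relative entropy, an entropy computation and a scalar exponential-moment bound.
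3. **Matrix methods.** These use trace inequalities [5, 6], resolvent barriers [7] or comparison with a Gaussian matrix [8].

The proofs in [2] and [4] are the simplest self-contained ones we know. Ours keeps their scalar exponential-moment bound and replaces all of their geometric and entropic steps by inequality (3) below.

### 2.2 Row Sums and Sign Vectors

The closest earlier arguments bound eigenvalues by Gershgorin's row sums, as in Bickel and Levina [9] and Haupt et al. [10]. They estimate the entries one at a time. Here that would require accuracy of order $1/D$ in each entry and give the exponent $m/D^2$, which is too weak for the theorem.

We instead estimate a whole row by a union bound over its signs. This device is familiar from $\ell_1$ deviations of empirical distributions [11]. Levina and Vershynin [12] also test operator norms on normalized sign patterns, which they reach through a net. The scalar calculations below are standard [2], as is the Gaussian linearization in Lemma 1 (see, e.g., [13]). Our contribution is to show that these elementary pieces suffice for the full guarantee.

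## 3. Methodology

### 3.1 Preliminaries

**Model.** We use the setting of [1], including its sub-Gaussian norm $\|X\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\mathbb E|X|^p)^{1/p}$.

- The feature vector is $\mathbf a=f(W\epsilon+b)\in\mathbb R^D$, where $\epsilon\sim\mathcal N(0,I)$, $W\in\mathbb R^{D\times D}$ and $b\in\mathbb R^D$. The activation $f$ acts entrywise, and $|f|$ grows at most linearly. The rows $\mathbf a_i^T$ of $A\in\mathbb R^{m\times D}$ are independent copies of $\mathbf a^T$.
- The entries of $Z\in\mathbb R^{m\times D}$ are independent, have mean zero and have $\psi_2$ norm at most $\eta>0$, as in [1, Lemma 8]. The matrix $Z$ may depend on $A$.
- For a fixed $\gamma^*\ne0$, the observations are $y=(A+Z)\gamma^*$, and $\hat\gamma$ is any solution of

$$
\min_{\gamma\in\mathbb R^D}\|A\gamma-y\|_2^2. \tag{1}
$$

If $\gamma^*=0$, a strict relative bound is impossible, and our proof gives $\hat\gamma=0$ instead.

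**Parameters.** Write $a^{(j)}$ for the coordinates of $\mathbf a$, and set

$$
\Sigma=\mathbb E[\mathbf a\mathbf a^T],\qquad
V_{\min}=\min_j\operatorname{Var}[a^{(j)}],\qquad
K=\max_j\|a^{(j)}-\mathbb Ea^{(j)}\|_{\psi_2}.
$$

As in [1], we assume $V_{\min}>0$, and asymptotic notation treats single-coordinate quantities such as $V_{\min}$ and $K$ as constants. When $\Sigma$ is nonsingular, let $L\ge1$ be any number such that

$$
\mathbb E\exp\left(\frac{(\mathbf a^Tv)^2}{L\,v^T\Sigma v}\right)\le2
\qquad\text{for all }v\ne0. \tag{2}
$$

Such an $L$ always exists. Indeed, $(\mathbf a^Tv)^2/v^T\Sigma v$ is at most a fixed multiple of $1+\|\epsilon\|_2^2$, uniformly in $v$, so dominated convergence applies as $L\to\infty$.

### 3.2 Testing with Sign Vectors

Let $M$ be a symmetric $D\times D$ matrix. Take an eigenvector $v$ for its largest eigenvalue, scaled so that $v_j=1=\max_k|v_k|$ for some $j$. Gershgorin's argument gives

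$$
\lambda_{\max}(M)=\sum_kM_{jk}v_k\le\sum_k|M_{jk}|=e_j^TM\sigma \tag{3}
$$

for some $\sigma\in\{-1,1\}^D$, where $e_j$ is the $j$-th coordinate vector. This is the only reduction to finitely many directions that we need.

### 3.3 Analysis

**Theorem 1.** *Suppose that $\Sigma\succeq\lambda I$ with $\lambda>0$, and let $L$ satisfy (2). If $m\ge48L^2D^2\log D$, then with probability at least $1-e^{-D\log D}$, every solution of (1) satisfies*

$$
\|\hat\gamma-\gamma^*\|_2<\frac{4\sqrt2\,\eta}{\sqrt\lambda}\,\|\gamma^*\|_2. \tag{4}
$$

*If the coordinates of $\mathbf a$ are independent, as they are when $W$ has orthogonal rows, one may take $\lambda=V_{\min}$ and $L=32K^2/V_{\min}$.*

The proof is in Section 4.

**Relation to the original statement.** Theorem 2 of [1] asserts (4) with $\lambda=V_{\min}$, for $m=\Omega(D^2\log D)$ and with probability $1-e^{-\Omega(D\log D)}$. Its proof uses two properties that do not follow from the stated setting.

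- Lemma 5 of [1] obtains $\Sigma\succeq V_{\min}I$ by factoring $\mathbb E[a^{(j)}a^{(k)}]$ for $j\ne k$, as for independent coordinates.
- The proof of Lemma 6 of [1] takes $(\mathbf a^Tv)^2$ to have sub-exponential norm at most a constant $C$ for all unit $v$. This implies $\mathbb E(\mathbf a^Tv)^{2k}\le(Ck)^k\le(eC)^kk!$.

When both hold, summing the exponential series gives (2) with $L=2eC/V_{\min}$. Theorem 1 therefore yields the original conclusion whenever those two steps are valid.

For independent coordinates, Theorem 1 yields the conclusion without assuming either property. The second one can in fact fail there: with ReLU, $W=I$, $b=0$ and $v=(1,\dots,1)^T/\sqrt D$, we have $\mathbb E(\mathbf a^Tv)^2\ge D/(2\pi)$.

**Why a condition is needed.** Suppose that two rows of $W$ coincide, and so do their offsets. Then $A$ has two equal columns, so the solutions of (1) form an unbounded set even though $V_{\min}$ may be positive.

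Invertibility of $W$ does not repair the statement. For $D\ge2$, take $f=\tanh$ and $b=0$. Obtain $W$ from $I$ by replacing its second row with a unit vector in the span of $e_1,e_2$ at distance $\delta\in(0,1)$ from $e_1$. Then $W$ is invertible, and $V_{\min}$ does not depend on $\delta$. Set

$$
\gamma^*=e_1,\qquad h=\frac\eta\delta(e_1-e_2),\qquad Z=Ah\,e_1^T.
$$

Only the first column of $Z$ is nonzero, and its entries are independent and centered. Since $\tanh$ is 1-Lipschitz, each is bounded in absolute value by $\eta|g|$ for a standard Gaussian $g$, so its $\psi_2$ norm is at most $\eta$. However, $y=A(\gamma^*+h)$. Thus, for every $m$, problem (1) has a solution with error $\sqrt2\,\eta/\delta$. This violates the printed bound once $\delta\le\sqrt{V_{\min}}/4$.

## 4. More Theoretical Analysis

### 4.1 Notation

Logarithms are natural. The letter $g$ denotes a standard Gaussian variable independent of everything else. We use the Gaussian integrals $\mathbb Ee^{tg}=e^{t^2/2}$ and $\mathbb Ee^{g^2/4}=\sqrt2$.

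### 4.2 General Auxiliary Results

One standard scalar estimate serves for both the noise and the features. We prove it because its constant enters (4).

**Lemma 1.** *Let $X_1,\dots,X_D$ be independent and centered, with $\|X_j\|_{\psi_2}\le\kappa$ for some $\kappa>0$. For $v\ne0$, the variable $\xi=\sum_jv_jX_j/(\kappa\|v\|_2)$ satisfies $\mathbb Ee^{\xi^2/16}\le\sqrt2$.*

*Proof.* Since $e^{-x}\ge1-x$, we have $e^x\le x+2\cosh x-1$. Also, $(2k)!\ge2k^kk!$ for $k\ge1$. Hence, for every real $t$,

$$
\mathbb Ee^{tX_j}\le1+2\sum_{k\ge1}\frac{(2k)^k(t\kappa)^{2k}}{(2k)!}\le e^{2t^2\kappa^2}.
$$

Independence gives $\mathbb Ee^{t\xi}\le e^{2t^2}$. By Tonelli's theorem,

$$
\mathbb Ee^{\xi^2/16}=\mathbb Ee^{g\xi/\sqrt8}\le\mathbb Ee^{g^2/4}=\sqrt2. \qquad\square
$$

### 4.3 Useful Lemmas

The next lemma is the core of the proof.

**Lemma 2.** *If $\Sigma$ is nonsingular and $L$ satisfies (2), then $A^TA\succeq\frac m2\Sigma$ with probability at least $1-D2^De^{-m/(16L^2D)}$.*

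*Proof.* Put $u_i=\Sigma^{-1/2}\mathbf a_i$ and $M=\sum_{i=1}^m(I-u_iu_i^T)$. The desired event is $\lambda_{\max}(M)\le m/2$. By (3) and a union bound, it suffices to show that, for each fixed $j$ and $\sigma$,

$$
\mathbb P\left(e_j^TM\sigma\ge m/2\right)\le e^{-m/(16L^2D)}.
$$

Let $X_i=u_i^Te_j$, $Y_i=u_i^T\sigma/\sqrt D$ and $T_i=X_iY_i/L$. Both $e_j$ and $\sigma/\sqrt D$ are unit vectors. Hence $|X_iY_i|\le(X_i^2+Y_i^2)/2$, convexity and (2) give

$$
\mathbb Ee^{|T_i|}\le\tfrac12\mathbb Ee^{X_i^2/L}+\tfrac12\mathbb Ee^{Y_i^2/L}\le2.
$$

Set $s=1/(4L\sqrt D)\le1$. Expanding the exponential gives

$$
\mathbb Ee^{-sT_i}\le1-s\,\mathbb ET_i+s^2\,\mathbb E\big[e^{|T_i|}-1\big]\le e^{-s\mathbb ET_i+s^2}.
$$

Since $\mathbb E[u_iu_i^T]=I$, we have $e_j^TM\sigma=L\sqrt D\sum_i(\mathbb ET_i-T_i)$. The $T_i$ are independent, so Markov's inequality yields

$$
\mathbb P\left(e_j^TM\sigma\ge\frac m2\right)
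=\mathbb P\left(\sum_i(\mathbb ET_i-T_i)\ge2ms\right)
\le e^{ms^2-2ms^2}=e^{-m/(16L^2D)}. \qquad\square
$$

The remaining lemma is used only for the last sentence of Theorem 1.

**Lemma 3.** *If the coordinates of $\mathbf a$ are independent, then $\Sigma\succeq V_{\min}I$, and (2) holds with $L=32K^2/V_{\min}$.*

*Proof.* Let $\mu=\mathbb E\mathbf a$ and $v\ne0$. By independence,

$$
v^T\Sigma v\ge(\mu^Tv)^2+V_{\min}\|v\|_2^2,
$$

which proves the first claim. Write $\mathbf a^Tv=\mu^Tv+K\|v\|_2\,\xi$, with $\xi$ as in Lemma 1. Since $V_{\min}\le2K^2$, we have $L\ge16$, and

$$
\frac{(\mathbf a^Tv)^2}{L\,v^T\Sigma v}\le\frac2L+\frac{2K^2\xi^2}{LV_{\min}}\le\frac18+\frac{\xi^2}{16}.
$$

The expectation in (2) is therefore at most $e^{1/8}\sqrt2<2$. $\square$

### 4.4 Proof of Theorem 1

For $D=1$ the claimed probability bound is zero, so assume $D\ge2$. The entries $\xi_i$ of $Z\gamma^*/(\eta\|\gamma^*\|_2)$ are independent, and Lemma 1 applies to each. By Markov's inequality,

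$$
\mathbb P\left(\|Z\gamma^*\|_2\ge4\eta\sqrt m\,\|\gamma^*\|_2\right)
=\mathbb P\left(\sum_i\frac{\xi_i^2}{16}\ge m\right)
\le\left(\frac{\sqrt2}{e}\right)^m\le e^{-m/2}. \tag{5}
$$

Let $h=\hat\gamma-\gamma^*$. Since $\hat\gamma$ solves (1), $Ah$ is the orthogonal projection of $Z\gamma^*$ onto the column space of $A$. Outside the failure events of Lemma 2 and (5),

$$
\sqrt{\frac{m\lambda}2}\,\|h\|_2
\le\sqrt{\frac m2}\,\|\Sigma^{1/2}h\|_2
\le\|Ah\|_2
\le\|Z\gamma^*\|_2
<4\eta\sqrt m\,\|\gamma^*\|_2.
$$

The four steps use, in order, $\Sigma\succeq\lambda I$, Lemma 2, the projection property and (5). This proves (4).

When $m\ge48L^2D^2\log D$, the total failure probability is at most

$$
e^{-m/2}+D2^De^{-m/(16L^2D)}\le(1+D2^D)D^{-3D}\le D^{-D},
$$

because $1+D2^D\le4^D\le D^{2D}$. The last sentence of the theorem is Lemma 3. $\square$

## 5. Conclusions and Limitations

Once its tacit assumptions are stated, the DiffFit recovery theorem follows from a row-sum bound, scalar exponential moments and an orthogonal projection. The sample size, failure probability and error constant match those claimed in [1].

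The simplification is tailored to these rates. The union bound in Lemma 2 needs $m$ to be at least of order $D^2$, whereas the longer arguments in [2, 3, 4] reach order $D$, which is more than the theorem asks for. Like the original result, ours concerns the one-layer, one-step model and does not address the training of a full diffusion transformer.
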